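# Nearly Tight Communication Bounds for Individual Stability in Subset-Neutral Hedonic Games with Bounded Team Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a subset-neutral hedonic game, every team of players has a weight, and a player's utility is the total weight of her teams within her coalition. Such games always have a Nash stable partition. We study how much information the players must exchange to find a stable partition. Fix $d\ge 2$, and suppose that teams have at most $d$ members and integer weights of absolute value at most $n^{d+5}$. We show that every randomized protocol that finds even an individually stable partition needs $\Omega(n^d/\log^{4d}n)$ bits. Announcing the entire game is therefore optimal up to a polylogarithmic factor. The case $d=2$ is that of symmetric additively separable games. With unrestricted team size, we show that $2^{\Omega(n)}$ bits are needed, although $O(1.62^n)$ utility queries suffice with high probability. In contrast, under the common ranking property, $O(n^3)$ bits suffice to find a partition that is both core stable and individually stable.

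## 1 Introduction

A stable partition is of use to a group of players only if they can find it. Each player starts out knowing her own preferences, so any procedure that leads to stability, whether a negotiation, a sequence of moves, or a planner's questionnaire, has to transmit information about these preferences. We ask how much.

Hedonic games go back to Drèze and Greenberg (1980), and their stability was studied by Banerjee et al. (2001) and Bogomolnaia and Jackson (2002). The latter proved that symmetric additively separable games have Nash stable partitions. Suksompong (2015) extended this theorem to *subset-neutral* games, which attach weights to teams of any size instead of pairs only. He also proved that the common ranking property guarantees a partition that is both core stable and individually stable. Gairing and Savani (2019) showed that finding an individually stable partition of a symmetric additively separable game is PLS-complete, and Brandt et al. (2024) studied the convergence of deviation dynamics in additively separable games. These results concern computation and particular dynamics. They leave open whether players with unlimited computing power can reach stability after a short conversation.

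Communication bounds address this question, as Hart and Mansour (2010) showed for Nash equilibria. Gonczarowski et al. (2019) proved a quadratic bound for stable marriage, where even verifying stability is expensive. Individual stability, however, can be verified with $O(n\log n)$ bits. The closest work to ours is that of Babichenko et al. (2019), who proved that local search on suitable graphs with $L$ vertices needs $\Omega(\sqrt L)$ bits and derived bounds for potential games. The square root is unavoidable in their setting because of the sampling algorithm of Aldous (1983). For a game with $n^2$ weights, a square-root bound is no larger than the length of the output.

In this paper, we prove a lower bound that is nearly linear in the size of the game. For each fixed maximum team size $d\ge2$, and integer weights bounded by $n^{d+5}$, the randomized communication and query complexities of individual and Nash stability are all $n^d$ up to polylogarithmic factors. To our knowledge, this is new even for $d=2$. For arbitrary $d$, we show that the communication needed is at least a fixed power of the number of teams. This power cannot be taken close to 1 in general: we give a randomized algorithm that finds a Nash stable partition of any subset-neutral game, with high probability after $O(1.62^n)$ queries. Finally, we observe that the common ranking property admits a protocol of polynomial cost.

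## 2 Definitions and notation

In this section, we describe the games and the ways in which they can be accessed. Logarithms are to base 2.

Let $N=\{1,\dots,n\}$ be the set of players. A *coalition* is a nonempty subset of $N$. In a hedonic game, each player has a weak order over the coalitions that contain her.

**Definition 1.** A *deviation* from a partition is a move by one player to another coalition of the partition, or to a coalition of her own, that makes her strictly better off. A partition is *Nash stable* if it admits no deviation. It is *individually stable* if every deviation makes some member of the receiving coalition worse off. It is *core stable* if no coalition is strictly preferred by all of its members to their present coalitions.

Every Nash stable partition is individually stable.

**Definition 2.** A game is *subset-neutral* if there are weights $w(T)$ on the nonempty sets $T\subseteq N$, called *teams*, such that the preferences of each player $i$ are represented by
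$$u_i(S)=\sum_{i\in T\subseteq S}w(T).$$
It has *team size at most $d$* if $w(T)=0$ whenever $|T|>d$.

The games with team size at most 2 are the symmetric additively separable games. Put
$$P(S)=\sum_{\emptyset\ne T\subseteq S}w(T),\qquad \Phi(\pi)=\sum_{S\in\pi}P(S).$$
Since $u_i(S)=P(S)-P(S\setminus\{i\})$, every deviation increases $\Phi$. This is the existence proof of Suksompong (2015).

Let $\mathcal G(n,d)$ be the class of $n$-player subset-neutral games with team size at most $d$ and integer weights of absolute value at most $n^{d+5}$. Such a game is given by $V(n,d)=\sum_{k=1}^d\binom nk$ weights.

**Definition 3.** In a *protocol*, player $i$ initially knows $w(T)$ for all $T\ni i$, or equivalently the function $u_i$. The players write messages on a public board and have access to public random bits. The board and the random bits determine who writes next and, at the end, the output. The *cost* is the largest possible number of bits written. A protocol *finds* a stable partition in a class of games if, on every game in the class, it outputs one with probability at least $2/3$.

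A *utility query* asks for one value $u_i(S)$. We place no restriction on computation in either model.

## 3 Circuits and individual stability

In this section, we show that individually stable partitions can encode the solutions of a general local search problem. A table with $q^d$ binary entries will cost only $O(q)$ players for fixed $d$.

A *circuit of fan-in $d$* is a sequence of gates. The first $m\ge2$ are binary *input gates*. Every other gate has a finite alphabet, a list of between 2 and $d$ distinct earlier gates as *arguments*, and a function that computes its value from theirs. The function may ignore some arguments.

There are $m$ designated binary *output gates*, whose values on input $x\in\{0,1\}^m$ form the string $\operatorname{next}(x)$. Each value of each gate has a nonnegative integer *score*, and $h(x)$ is the total score of the gate values on input $x$. We write $H$ for the sum over all gates of their largest scores. A *peak* is an input $x$ with
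$$h(\operatorname{next}(x))\le h(x).$$

A *label* of an input gate is a value in $\{0,1\}$. A label of any other gate is a pair consisting of a claimed value for its first argument and a value for the gate itself. We call the latter the *value* of the label. The *size* of the circuit is the total number of labels.

Every gate is owned by one of two parties, Alice and Bob. A gate may be *private*, meaning that only its owner knows its function. In that case we require all of its arguments to have the same owner as the gate. Everything else about the circuit is public.

The construction below uses two copies of the circuit that feed each other. This device is due to Krentel (1990) and Schäffer and Yannakakis (1991). Our implementation ensures that the receiving coalition never objects to a move that we need.

**Proposition 1.** *Given a circuit of fan-in $d$ and size $s$, and any $n\ge 8s+3$, there is an $n$-player subset-neutral game with the following properties.*

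1. *The team size is at most $d$, and the weights are integers of absolute value at most $20n^4(2H+1)$.*
2. *The players can be publicly divided between Alice and Bob so that each party knows the utility functions of its own players.*
3. *A peak can be read off, by a public rule, from every individually stable partition.*

*Proof.* Let $g$ be the number of gates, and let $r=m+g$. The game has two *sides*, $b\in\{0,1\}$. Each side has a *host* and $r$ *slots* filled with *workers*:

- For $i\le m$, slot $i$ contains two *links*, $(b,i,0)$ and $(b,i,1)$.
- Slot $m+j$ contains one player for each label of the $j$th gate. We call these players labels as well.

Every worker has her own *keeper*, and there is one more player, the *flag*. This makes at most $8s+3$ players. Any remaining players are *outcasts*.

The following teams are *conflicts*:

- an outcast with any other player, and a keeper with any player other than her worker;
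- the two hosts, and a label with the host of the other side;
- two workers in the same slot of the same side;
- a label of a gate with a label of its first argument, on the same side, whose value differs from the claimed one;
- a label of a gate with one label of each remaining argument, all on the same side, if the gate's function, applied to the claimed first argument and the values of these labels, does not give the label's value;
- the link $(b,i,\alpha)$ with the label of value $1-\alpha$ of the $i$th input gate on side $b$;
- the link $(b,i,\alpha)$ with any label of value $\alpha$ of the $i$th output gate on side $1-b$.

Put $A=10r^2$ and $M=nA(2H+1)$. Every conflict has weight $-2nM$. Pairs that are not conflicts have the weights below, and all other teams have weight zero.

| Pair | Weight |
|---|---|
| two workers of the same side | $2$ |
| the flag and a link | $5r$ |
| the flag and a label whose value has score $\sigma$ | $A(H+1+\sigma)$ |
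| a worker and her keeper | $M$ |
| the flag and a host | $M$ |
| a worker in slot $j$ and the host of her side | $M+3-2j$ |
| a link and the host of the other side | $M-2r$ |

All entries are positive, and the first three rows contribute less than $M$ in total to any one player. Property 1 is immediate.

For property 2, give each label to the owner of its gate, and give all other players to Alice. A weight that depends on a private function belongs to a team consisting entirely of players of that function's owner. All other weights are public.

For property 3, consider an individually stable partition. No coalition contains a conflict, because a member of the conflict would have negative utility and would leave to be alone. Moreover, a move that creates no conflict makes no member of the receiving coalition worse off. Hence no player can gain by such a move.

A worker who is with neither her keeper nor a host has utility less than $M$. Her keeper is then alone, and she would gain by joining her. Thus every worker is with her keeper or with a host, and every worker has utility at least $M$. Likewise, the flag is with a host, since joining a host creates no conflict and gives her at least $M$. Let $S_b$ be the coalition of the host of side $b$. By symmetry, assume that the flag is in $S_0$. We proceed in four steps.

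*Step 1: $S_1$ contains no worker of side 0.* Labels of side 0 conflict with the host of $S_1$. A link of side 0 would have utility at most $M-2r+2(r-1)<M$ there.

*Step 2: for each $i\le m$, exactly one of $(1,i,0)$ and $(1,i,1)$ is in $S_0$.* They conflict, so at most one is there. Suppose that neither is. The coalition $S_0$ contains no label of side 1 and at most one label of the $i$th output gate of side 0. One of the two links can therefore join it without conflict, and she would obtain at least $M-2r+5r=M+3r$. Her present utility is at most $M+1+2(r-1)$, a contradiction.

Let $(1,i,y_i)$ be the link that is not in $S_0$, and put $y=(y_1,\dots,y_m)$. If $S_0$ contains a label of the $i$th output gate, then its value is $y_i$, by the last type of conflict.

*Step 3: $S_1$ contains the whole computation on input $y$.* Call a slot of side 1 *occupied* if one of its workers is in $S_1$. If $j$ is the last occupied slot and an earlier slot is unoccupied, then the worker in slot $j$ has utility at most
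$$M+3-2j+2(j-2)<M.$$
So the occupied slots form an initial segment.

Call the links $(1,i,y_i)$, and the labels of side 1 that describe the computation on $y$, *correct*. Every link in $S_1$ is correct by Steps 1 and 2. As $S_1$ has no conflict, induction along the slots shows that every label in $S_1$ is correct.

Suppose that some slot is unoccupied, and let $j$ be the first. Its correct worker is in neither $S_0$ nor $S_1$, so she is with her keeper. Correct workers form no conflicts among themselves, and $S_1$ has no worker of side 0. She can therefore join $S_1$ without conflict and obtain $M+3-2j+2(j-1)=M+1$, a contradiction.

*Step 4: $S_0$ contains a peak.* By Step 3, the flag would obtain at least
$$M+A\bigl(g(H+1)+h(y)\bigr)$$
by moving to $S_1$. Suppose that $S_0$ contains $g_0$ labels, of total score $h_0\le H$. It contains at most $2m$ links, which give the flag at most $10rm<A$. Her present utility is therefore less than
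$$M+A\bigl(g_0(H+1)+h_0+1\bigr).$$
Since she does not gain by moving, we have $g_0=g$ and $h(y)\le h_0$.

Thus $S_0$ has one label of every gate. Having no conflict, these labels describe the computation on some input $x$. Hence $h_0=h(x)$, and $\operatorname{next}(x)=y$ by the observation after Step 2. So $x$ is a peak, and it can be read from the input labels in the flag's coalition. ∎

## 4 Subset-neutral games with small teams

In this section, we prove our main theorem. We first construct a local search problem that cannot be solved without reading a constant fraction of the cells of its input.

As in the lower bound of Aldous (1983), we hide a long path. Ordinarily, an algorithm can skip ahead on such a path by random sampling, which limits the bound to a square root. We prevent this by splitting the record of each state into many shares whose exclusive-or is the record. A similar way of storing data appears in the Bloomier filter of Chazelle et al. (2004).

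Let $L=2^a$ with $a\ge3$, and put $K=a+5$ and $m=Ka$. The input consists of $K$ tables with $L$ cells each. Every cell holds a word of $\ell=2m+a+6$ bits. A *state* $x\in\{0,1\}^m$ names one cell in each table, and $D(x)$ denotes the bitwise exclusive-or of these $K$ words.

Read $D(x)$ as a string of $m+6$ check bits, a number $t\in\{0,\dots,L-1\}$, and a state $y$. If all check bits are zero, call $x$ *valid* and set $h(x)=t+1$ and $\operatorname{next}(x)=y$. Otherwise, set $h(x)=0$ and $\operatorname{next}(x)=0^m$. Peaks are defined as before.

**Proposition 2.** *Let $T=\lfloor L/3\rfloor$. Every randomized algorithm that reads at most $K(T-1)$ cells has an input on which it finds a peak with probability less than $1/30$.*

*Proof.* It suffices to give a distribution of inputs on which every deterministic algorithm succeeds with probability less than $1/30$.

Let $x_0=0^m$. Choose $x_1,\dots,x_T$ uniformly at random, subject to no two of $x_0,\dots,x_T$ sharing a cell, and put $x_{T+1}=x_0$. Fill the tables uniformly at random, subject to
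$$D(x_t)=(0^{m+6},\,t,\,x_{t+1})\qquad(0\le t\le T).$$
Given the path, any $K-1$ of the words of $x_t$ are uniform, mutually independent, and independent of all cells outside $x_t$.

It follows that $D(x)$ is uniform for every state $x$ off the path. With probability at least $1-2^m2^{-m-6}=63/64$, no such state is valid. In that case $x_T$ is the only peak.

Fix a deterministic algorithm, and let it also read the cells of its output. It now reads at most $KT$ cells. Say that it *completes* a state if it reads all $K$ of its cells. It cannot complete all of $x_0,\dots,x_T$. So if it outputs $x_T$, then for some $t\in\{1,\dots,T\}$ the following event occurs:
$$E_t:\quad\text{the algorithm completes }x_t\text{ but not }x_{t-1}.$$

Fix $t$, and condition on all path states other than $x_t$. Consider a modified input in which the cells of $x_{t-1}$ and $x_t$ are filled with independent uniform words. For each value of $x_t$, the runs on the original and modified inputs have the same distribution up to the moment at which a query completing one of these two states is asked. Hence $\Pr[E_t]$ is at most the probability of completing $x_t$ on the modified input.

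The modified input is independent of $x_t$. Indeed, the only record that names $x_t$ has been erased, and the cells of $x_t$ are now distributed like unused cells. Moreover, $x_t$ is uniform among $(L-T)^K\ge(2T)^K$ states.

If the algorithm reads $q_k$ cells of table $k$, then it completes $\prod_k q_k\le T^K$ states, by the inequality of arithmetic and geometric means. Thus $\Pr[E_t]\le2^{-K}$. The probability of success is at most
$$\frac1{64}+T2^{-K}\le\frac1{64}+\frac1{96}<\frac1{30}.\qquad∎$$

To pass from queries to communication, we use a lifting theorem, an approach that Babichenko and Rubinstein (2017) applied to equilibrium problems. We need the inner product case of the theorem of Chattopadhyay et al. (2021).

**Fact 1.** *There is a constant $C$ such that the following holds for every search problem on inputs $z\in\{0,1\}^R$, with $R$ sufficiently large. Let $\beta=\lceil C\log R\rceil$. Suppose that Alice and Bob each hold $R$ strings of $\beta$ bits, and that $z_j$ is the inner product modulo 2 of their $j$th strings. If they can solve the problem for $z$ by a public-coin protocol with cost $\kappa$ and error at most $1/3$, then a randomized algorithm solves it with error at most $1/2$ by reading $O(\kappa/\beta+1)$ bits of $z$.*

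**Theorem 1.** *There is a constant $c>0$ such that, whenever $2\le d\le n$ and $(d\log n)^4\le cn$, every protocol that finds an individually stable partition in $\mathcal G(n,d)$ has cost at least*
$$\left(\frac{cn}{(d\log n)^4}\right)^{d}.$$
*This holds even if the players form two suitably chosen groups that share all information internally at no cost.*

*Proof.* Let $q$ be the largest power of two not exceeding $c_1n/(d\log n)^4$, where $c_1>0$ is a small constant. By taking $c$ much smaller than $c_1$, we may assume that $q$ and $n$ exceed any given constant.

Consider the problem of Proposition 2 with $L=q^d$, so that $a\le d\log n$. Its input has $R=KL\ell$ bits. Distribute them between Alice and Bob as in Fact 1. We have $K=O(a)$, $\ell=O(a^2)$ and $\beta=O(a)$, and each party holds $\ell\beta$ bits for every cell. By Proposition 2 and Fact 1, finding a peak requires $\Omega(\beta KL)$ bits, which is at least $L$ when $q$ is large.

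We now compute $h$ and $\operatorname{next}$ by a circuit of fan-in $d$. For each table and each party, we use the following gates, all owned by that party.

- Public gates assemble the $a$ input bits that address the table into $d$ symbols from an alphabet of size $q$. Each gate appends one bit, which it takes as its first argument. There are at most $a$ such gates, with at most $2q$ labels each.
- Private binary gates take these $d$ symbols as arguments and return the party's bits for the addressed cell. There are $\ell\beta$ such gates, with $2q$ labels each.

A further $O(K\ell\beta)$ public binary gates with two arguments compute the inner products, $D(x)$, the validity bit and $\operatorname{next}(x)$. Give score 1 to the validity bit, and score $2^i$ to its conjunction with the $i$th bit of $t$ for $0\le i<a$, when these gates have value 1. All other scores are zero. The total score is then $h(x)$, and $H=L$.

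The circuit has size $s=O(K(a+\ell\beta)q)=O(a^4q)$. For small $c_1$, we have $8s+3\le n$, so Proposition 1 applies. The weights are at most $20n^4(2q^d+1)\le n^{d+5}$ in absolute value, so the game lies in $\mathcal G(n,d)$.

Alice and Bob can simulate any protocol on this game, each acting for their own players, and read a peak from its output. Its cost is therefore at least $q^d$, which gives the stated bound. ∎

**Corollary 1.** *Fix $d\ge2$. For both individual stability and Nash stability in $\mathcal G(n,d)$:*

1. *the least cost of a protocol that finds a stable partition is between $\Omega(n^d/\log^{4d}n)$ and $O(n^d\log n)$;*
2. *the least number of utility queries with which a randomized algorithm finds one with probability at least $2/3$ is between $\Omega(n^d/\log^{4d+1}n)$ and $O(n^d)$.*

*Proof.* The lower bounds follow from Theorem 1, since one player can answer a utility query with $O(\log n)$ bits. For the upper bounds, announce all weights, or recover them with one query each in order of increasing team size. Then maximize $\Phi$. ∎

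The theorem also limits dynamics. Consider any process that starts from a fixed partition and in which, at each step, the lowest-numbered volunteer moves. A player may decide whether to volunteer, and where to go, using her own utilities, the entire history and random bits. Her move need not be an improvement. Alice and Bob can simulate a step with $O(\log n)$ bits. So for fixed $d$, the process needs $\Omega(n^d/\log^{4d+1}n)$ steps to be at an individually stable partition with probability $2/3$ on every game in $\mathcal G(n,d)$.

## 5 Subset-neutral games with large teams

In this section, we allow any team size. We show that the cost remains at least a fixed power of the number of teams, and then that it can be exponentially smaller than that number.

The circuit of Theorem 1 is too large when $d$ is linear in $n$. We use instead the following consequence of the bounds of Göös and Pitassi (2018) for pebbling problems, which also underlie the work of Babichenko et al. (2019).

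**Fact 2.** *There are constants $\delta>0$ and $\Delta$, finite sets $X,Y$, and a function $f:X\times Y\to\{\text{true},\text{false}\}$ with the following property. For every large $L$, there is a directed acyclic graph with fewer than $L$ vertices, one sink and in-degree at most $\Delta$, on which the following problem requires $L^\delta$ bits of randomized communication with error $1/3$. Alice holds $x_v\in X$ and Bob holds $y_v\in Y$ for every vertex $v$, which has truth value $f(x_v,y_v)$. They must either report correctly that the sink is true, or find a false vertex with no false immediate predecessor.*

**Theorem 2.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and all $2\le d\le n$, every protocol that finds an individually stable partition in $\mathcal G(n,d)$ has cost at least $V(n,d)^c$. In particular, the cost for $\mathcal G(n,n)$ is $2^{\Omega(n)}$.*

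*Proof.* Let $q\ge4$ be a power of two, and take the graph of Fact 2 with $L=q^d$. Give the vertices distinct numbers in $\{0,\dots,L-1\}$, with predecessors receiving larger numbers. Regard unused numbers as true, and use one of them to pad all predecessor lists to length $\Delta$.

If $v$ is true, let $h(v)=0$ and let $\operatorname{next}(v)$ be the sink. If $v$ is false, let $h(v)=v+1$ and let $\operatorname{next}(v)$ be its first false predecessor, or $v$ itself if there is none. A false peak has no false predecessor, and a true peak shows that the sink is true. So a peak solves the problem of Fact 2 after $O(1)$ further bits.

A circuit for these functions first assembles the bits of $v$ into $d$ symbols from an alphabet of size $q$, once for each party. It computes the symbols of the predecessors, again for each party, with $O(d)$ public gates that have $q^2$ labels each. A constant number of gates with $O(q)$ labels each look up the parties' data and determine the truth values. Converting symbols back to bits and selecting the result takes $O(d\log q)$ gates with $O(q)$ labels each. Scores are assigned as in Theorem 1. The size is $O(dq^2)$, and $H=L$.

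Suppose that $d\le\varepsilon n$ for a small constant $\varepsilon>0$. Then Proposition 1 applies with some $q=\Theta(\sqrt{n/d})$ satisfying $q\ge\max\{4,(en/d)^{1/3}\}$, and it gives a game in $\mathcal G(n,d)$. Since $V(n,d)\le(en/d)^d$, the cost is at least $q^{\delta d}\ge V(n,d)^{\delta/3}$.

For $d>\varepsilon n$, apply this bound to the subclass $\mathcal G(n,\lfloor\varepsilon n\rfloor)$. It gives $2^{\Omega(n)}$, whereas $V(n,d)<2^n$. ∎

When $d=n^{o(1)}$, Theorem 1 shows that the exponent in Theorem 2 can be taken to be $1-o(1)$. The next theorem shows that this fails for $d=n$.

Applying the algorithm of Aldous (1983) to the set of partitions does not help, because the square root of their number far exceeds $2^n$. We sample coalitions instead. The analysis adapts the quasi-sunflower argument of Rossman (2014).

We use the following inequality of Janson (1990). Suppose that a random set contains each element independently, with probabilities that may differ. Given a family of nonempty sets, let $\mu$ be the expected number of them contained in the random set. Let $\bar\Delta$ be the expected number of ordered pairs of intersecting members, including equal ones, that are both contained in it. Then the probability that no member is contained in the random set is at most $\exp(-\mu^2/(2\bar\Delta))$.

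**Theorem 3.** *There is a randomized algorithm that finds a Nash stable partition of every subset-neutral game with real weights and, with probability $1-o(1)$, makes at most $n^{O(1)}(27/4)^{n/4}=O(1.62^n)$ utility queries.*

*Proof.* The value $P(S)$ can be obtained with $|S|$ queries by adding the members of $S$ one at a time. We call this *evaluating* $S$. Put $\gamma=(27/4)^{1/4}$, $Q=\gamma^n$, and $p_S=\min\{1,Q/\binom n{|S|}\}$. The algorithm has two steps.

1. Sample each coalition $S$ independently with probability $p_S$, and evaluate the sampled coalitions.
2. In round $t=1,2,\dots$, choose a partition $\pi_t$ that maximizes $\Phi$ among the partitions into evaluated coalitions. Evaluate all coalitions that arise from $\pi_t$ by the move of one player. If $\pi_t$ is Nash stable, output it.

All singletons are sampled, so $\pi_t$ exists. The values $\Phi(\pi_t)$ strictly increase, so the algorithm terminates. The sample has expected size at most $nQ$, and hence size at most $n^2Q$ with probability $1-o(1)$. Each round evaluates $O(n^2)$ coalitions. It remains to bound the number of rounds.

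Call $S$ *medium* if $p_S<1$. For a set $B$ of coalitions, write $p(B)=\prod_{S\in B}p_S$. We use the bound $\binom n{\alpha n}\le2^{n\eta(\alpha)}$, where $\eta$ is the binary entropy function. Since $2^{\eta(1/6)}<\gamma$, a medium coalition has more than $n/6$ members. So the set $B$ of medium coalitions of a partition has size $k\le5$.

For $k\ge2$, concavity of $\eta$ and its monotonicity on $[0,1/2]$ give
$$\prod_{S\in B}\binom n{|S|}\le\left(\frac{k^k}{(k-1)^{k-1}}\right)^n\le\gamma^{(k+1)n}.$$
The last inequality is checked directly for $k=2,3,4,5$, with equality at $k=3$. For $k\le1$, the product is at most $2^{kn}\le\gamma^{(k+1)n}$. In all cases,
$$p(B)\ge1/Q.\tag{1}$$

Let $\Lambda=n^2$. For a partition $\pi$ and a subset $C$ of its medium coalitions, let $E(\pi,C)$ be the event that no partition with potential above $\Phi(\pi)$ can be formed from $C$ and the sampled coalitions. Call this event *rare* if its probability is at most $e^{-\Lambda/124}$. There are at most $32n^n$ pairs $(\pi,C)$, so with probability $1-o(1)$ no rare event occurs. We show that every run with at least $Q\Lambda^6$ rounds exhibits a rare event.

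Fix such a run, and let $B_t$ be the set of medium coalitions of $\pi_t$. These sets are distinct. Indeed, if $B_t=B_{t'}$ with $t<t'$, then the better partition $\pi_{t'}$ was already available in round $t$. Define
$$\mu(C)=\sum_{t:\,B_t\supseteq C}p(B_t\setminus C).$$
By (1), $\mu(\emptyset)\ge\Lambda^6$. Choose $C$ to maximize $\mu(C)\Lambda^{|C|}$. Then $|C|\le5$, and so
$$\mu(C)\ge\Lambda,\qquad \mu(C')\le\mu(C)/\Lambda\quad\text{for all }C'\supsetneq C.$$

Let $t_0$ be the first round with $B_{t_0}\supseteq C$. The event $E(\pi_{t_0},C)$ occurs in this run, by the choice of $\pi_{t_0}$.

To see that it is rare, keep the run fixed and draw a fresh sample. Consider the sets $F_t=B_t\setminus C$, over the rounds $t>t_0$ with $B_t\supseteq C$. They are nonempty, since $\pi_t$ was not available in round $t_0$. If the fresh sample contains one of them, then $E(\pi_{t_0},C)$ fails for that sample.

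The expected number of these sets in the sample is $\mu\ge\mu(C)-1\ge\mu(C)/2$. Grouping pairs by their intersection gives
$$\bar\Delta\le\sum_t p(F_t)\sum_{\emptyset\ne I\subseteq F_t}\mu(C\cup I)\le\frac{31\,\mu\,\mu(C)}{\Lambda}\le\frac{62\mu^2}{\Lambda}.$$
By Janson's inequality, $E(\pi_{t_0},C)$ has probability at most $e^{-\Lambda/124}$, as required. ∎

Each utility in $\mathcal G(n,n)$ has $O(n\log n)$ bits, so Theorem 3 also gives a protocol of cost $O(1.62^n)$ for that class. The theorem bounds queries, not running time. We have not determined the optimal base of the exponential.

## 6 Common ranking

In this section, we show that a class of games with exponentially long descriptions can still have a cheap protocol. A game has the *common ranking property* if one weak order on all coalitions induces every player's preferences. The protocol below is a distributed form of the algorithm of Suksompong (2015), which refines that of Banerjee et al. (2001). The players need not know the common ranking.

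**Proposition 3.** *In games with the common ranking property, a deterministic protocol of cost $O(n^3)$ finds a partition that is both core stable and individually stable, even if each player knows only her own ordinal preferences.*

*Proof.* Let $U$ be the set of unassigned players. A player in $U$ proposes a largest coalition $S$ among her favorite subsets of $U$. If some member of $S$ strictly prefers another subset of $U$, the first such member becomes the proposer. Otherwise $S$ is formed and removed from $U$.

Successive proposals for the same $U$ rise strictly in the common ranking, so no player proposes twice for it. There are thus at most $n^2$ proposals, each costing $O(n)$ bits together with the replies.

Every coalition formed is a favorite of all of its members among the subsets of the current $U$. In any other coalition, a member who was assigned earliest therefore does not gain, which proves core stability. For the same reason, no player gains by joining a later coalition or by being alone. A player who joins an earlier coalition makes its proposer worse off, since that coalition was a largest favorite. Hence the partition is individually stable. ∎
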